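# Finite-Size Corrections for Mismatched Estimation of Rank-One Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one matrix $ss^T$ is observed in additive noise and estimated by the posterior mean of a Gaussian model whose prior variance and signal-to-noise ratio may be wrong. Pourkamali and Macris computed the limit of the mean squared error (MSE) under the hypothesis that it converges uniformly, and conjectured that this holds away from the phase transitions. We prove uniform convergence on every compact set of parameters, transitions included. The optimal uniform rate is $n^{-1/3}$, and we identify the term of that order. For a Gaussian signal we also compute the first finite-size correction at every point of the phase diagram. Its order is $n^{-1}$, $n^{-2/3}$, $n^{-1/2}$ or $n^{-1/3}$, depending on the point. For non-Gaussian Wigner noise we obtain the uniform rate $n^{-1/3+\delta}$.

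## I. Introduction

The spiked Wigner model is a basic model of low-rank estimation. When the prior and the signal-to-noise ratio (SNR) are known, the limit of the minimum mean squared error (MMSE) is well understood [2], [3]. Pourkamali and Macris [1] considered a statistician who uses a Gaussian prior with incorrect parameters. They obtained the free energy from spherical integrals [4] and differentiated it to get the limiting MSE. The last step assumes uniform convergence of the MSE, which they left as a conjecture.

Later work has enlarged the model. Barbier, Hou, Mondelli and Sáenz [5] treat a spherical prior and rotationally invariant noise. Niu et al. [6] give the limit for finite, mismatched ranks and recover the formula of [1]. They list convergence rates and non-asymptotic behavior among the open directions. For product priors, free energies and large deviations of overlaps are obtained in [7]–[9]. These results concern $n=\infty$. We know of no rate or finite-size correction for the mismatched MSE.

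This paper supplies both. The pointwise limit is not our contribution. What we add is uniformity across the transitions, the optimal rate, the first correction at every parameter value, and a nearly optimal rate without Gaussianity of the data.

The posterior is a soft version of the spherical Sherrington–Kirkpatrick model with a ferromagnetic term, and we borrow that model's contour integral [10]. Its free energy fluctuations are studied in [11]–[13], and those of a soft model in [14]. Without a spike, the overlap was related to the Airy process by Landon and Sosoe [15] at low temperature and by Du and Huang [16] at criticality. Case (vi) of Theorem 2 is the counterpart of the latter result for our posterior. Our two main tools are an identity that makes the MSE linear in the posterior mean, and a resolvent approximation of that mean which holds for every data matrix.

Section II sets up the problem and Section III states the results. Section IV contains the proofs, and Section V concludes.

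## II. Problem Setting

We observe
$$Y=\sqrt{\lambda/n}\,ss^T+Z .$$
Except in Theorem 3, $Z$ is symmetric with independent $\mathcal N(0,1+\delta_{ij})$ entries for $i\le j$. The signal $s\in\mathbb R^n$ is independent of $Z$ and satisfies, for a fixed $C_0$,
$$\mathbb E\big(\|s\|^2/n-\sigma^2\big)^2\le C_0/n. \tag{1}$$
This covers the prior $\mathcal N(0,\sigma^2I)$ of [1] and all i.i.d. priors with second moment $\sigma^2$ and a finite fourth moment.

The statistician assumes SNR $\lambda'$, Gaussian noise and the prior $\mathcal N(0,\sigma'^2I)$. Writing $\langle\cdot\rangle$ for the resulting posterior average, we set
$$\mathrm{MSE}_n=n^{-2}\,\mathbb E\|ss^T-\langle xx^T\rangle\|_F^2 .$$
We use the reduced parameters
$$\theta=\sqrt\lambda\,\sigma^2,\qquad a=\frac1{\sqrt{\lambda'}\,\sigma'^2},\qquad r=\sqrt{\lambda'/\lambda}.$$
Let $\rho(t)=t+1/t$ for $t\ge1$ and $\rho(t)=2$ for $t\le1$. Let $p(t)=(t\vee1-a)_+$. The formula of [1] then reads
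$$\mathrm{MSE}_\infty=\mathcal E(\theta)/\lambda',\qquad \mathcal E(t)=r^2t^2-2rt\,p(t)\rho'(t)+p(t)^2 .$$

There are three phases: *paramagnetic* ($a>\theta\vee1$), *ferromagnetic* ($\theta>a\vee1$) and *glassy* ($\theta,a<1$). We study
$$D_n=\lambda'(\mathrm{MSE}_n-\mathrm{MSE}_\infty).$$

## III. Main Results

Let $-\xi_1(\omega)<-\xi_2(\omega)<\cdots$ be the eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+2\dot B_x$ on $\mathbb R_+$, where $\dot B$ is white noise. The boundary condition is $v'(0)=-\omega v(0)$, and $\omega=-\infty$ means the Dirichlet condition [17]. Put
$$\Lambda(\omega)=\mathbb E\,\xi_1(\omega),\qquad \Psi(\omega)=\Lambda'(\omega)-2\omega_+ .$$
The number $\Lambda(-\infty)=-1.2065\ldots$ is the mean of the GOE Tracy–Widom law.

By [17, Eq. (1.3)], $\xi_1(\omega)$ is the maximum over unit functions $v$ of $\omega v(0)^2$ minus a form independent of $\omega$. It is thus convex in $\omega$. The eigenvalue is simple, so its derivative is $v_\omega(0)^2$, where $v_\omega$ is the ground state. This is positive because an eigenfunction cannot have $v(0)=v'(0)=0$. Since $\Lambda$ is finite (Lemma 3), it is convex and $C^1$, with $\Lambda'>0$.

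**Theorem 1.** *Assume (1). Uniformly for $(\sigma,\sigma',\lambda,\lambda')$ in any compact $K\subset(0,\infty)^4$,*
$$D_n=n^{-1/3}(1-2r)(1-a)_+\,\Psi\big(n^{1/3}(\theta-1)\big)+o(n^{-1/3}).$$
*The function $\Psi$ is continuous, vanishes at $\pm\infty$, and has $\Psi(0)>0$. In particular*
$$\sup_K|\mathrm{MSE}_n-\mathrm{MSE}_\infty|\le C_K\,n^{-1/3}.$$

**Remark 1.** The hypothesis of [1, Theorem 1] therefore holds on every compact set, with no exception at the transitions. The exponent $1/3$ cannot be improved if $K$ contains a point with $\theta=1$, $a<1$ and $\lambda\ne4\lambda'$.

The next theorem treats every parameter value. Let $g\sim\mathcal N(0,1)$ and
$$Q(x)=\frac{\int_{\mathbb R}y^2e^{xy^2/2-y^4/4}\,dy}{\int_{\mathbb R}e^{xy^2/2-y^4/4}\,dy}.$$

**Theorem 2.** *Let $s\sim\mathcal N(0,\sigma^2I)$ and fix the parameters. Then $n^\alpha D_n\to c$, with $\alpha$ and $c$ as follows.*

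| | Region | $\alpha$ | $c$ |
|---|---|---|---|
| (i) | $a>\theta\vee1$ | $1$ | $2r^2\theta^2-\frac{2r\theta}{a-\theta}+\frac1{a^2-1}$ |
| (ii) | $\theta>a\vee1$ | $1$ | $2r^2\theta^2-a\,c_T+(1-2r)\,c_U$ |
| (iii) | $\theta<1,\ a<1$ | $2/3$ | $-a\,\Lambda(-\infty)$ |
| (iv) | $a=\theta>1$ | $1/2$ | $-2r\sqrt{\theta^2-1}\;\mathbb E\,Q(\sqrt2\,\theta g)$ |
| (v) | $\theta=1,\ a<1$ | $1/3$ | $(1-2r)(1-a)\,\Lambda'(0)$ |
| (vi) | $a=1,\ \theta<1$ | $2/3$ | $\kappa(-\infty)$ |
| (vii) | $a=\theta=1$ | $2/3$ | $(1-2r)\,\kappa(0)$ |

*In (ii), with $p=\theta-a$,*
$$c_T=\frac{\theta}{\theta^2-1}-\frac1p,\qquad c_U=\frac{2\theta^4}{\theta^2-1}-\frac\theta p-\frac{p\,\theta(\theta^2+1)}{(\theta^2-1)^2}.$$
*The constants $\kappa(\omega)\in(0,\infty)$ are the functionals of $(\xi_j(\omega))_j$ given in (19).*

Up to a factor $n^\delta$, the uniform rate needs no Gaussianity of the data.

**Theorem 3.** *Let the $Z_{ij}$, $i\le j$, be independent and centered, with variance $1+\delta_{ij}$ and uniformly subexponential tails. Assume (1), and that $\sup_{n,i}\mathbb E|s_i|^q<\infty$ for every $q$, uniformly on $K$. Then for every $\delta>0$,*
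$$\sup_K|\mathrm{MSE}_n-\mathrm{MSE}_\infty|\le C_{K,\delta}\,n^{-1/3+\delta}.$$

### A. Matched SNR

If $\lambda'=\lambda$, then $r=1$. At the threshold $\theta=1$, a statistician with $\sigma'>\sigma$ is in case (v). The MSE then lies below its limit by an amount of order $n^{-1/3}$.

If also $\sigma'=\sigma$, then $a=1/\theta$, and Theorem 2 gives the finite-size MMSE:
$$\lambda(\mathrm{MMSE}_n-\mathrm{MMSE}_\infty)=\begin{cases}\big(2\theta^2-\frac{\theta^2}{1-\theta^2}+o(1)\big)\,n^{-1},&\theta<1,\\[2pt] \big(-\kappa(0)+o(1)\big)\,n^{-2/3},&\theta=1,\\[2pt] \big(\frac1{\theta^2-1}+o(1)\big)\,n^{-1},&\theta>1.\end{cases}$$
The slow rates $n^{-1/3}$ and $n^{-1/2}$ are thus caused by mismatch.

## IV. Analysis

Put $\varepsilon=n^{-1/3}$. We write $X=O_*(y)$ if $\|X\|_{L^q}\le C_qy$ for every $q$. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec y$, or $X=O_\prec(y)$, if $\{|X|\le n^\delta y\}$ is overwhelming for every $\delta>0$. Estimates are uniform for parameters in compact sets.

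### A. Mismatched free energy and MSE

Let $W=Z/\sqrt n$, $u=s/\|s\|$ and $t=\sqrt\lambda\|s\|^2/n$, so that
$$A:=Y/\sqrt n=W+t\,uu^T .$$
Set $w=\lambda'^{1/4}x/\sqrt n$ and $S=\|w\|^2$. The posterior density of $w$ is proportional to $e^{\mathcal H}$, where
$$\mathcal H=\tfrac n2\big(w^TAw-aS-S^2/2\big).$$
Define
$$M=\langle ww^T\rangle,\qquad F(A)=\frac2n\ln\int e^{\mathcal H}dw-\ln\frac{2\pi}n .$$
The function $F(A)$ is convex in $t$, with derivative $u^TMu$.

Until Section IV-F we condition on $s$. Put
$$F_n(t)=\mathbb EF(A),\qquad T_n(t)=\mathbb E\operatorname{Tr}M,\qquad U_n(t)=t\,\mathbb E\,u^TMu=tF_n'(t).$$
The conditional value of $\lambda'\mathrm{MSE}_n$ is
$$\mathcal E_n(t)=r^2t^2-2rU_n(t)+\mathbb E\|M\|_F^2. \tag{2}$$

**Lemma 1.** *For Gaussian noise, $\mathbb E\|M\|_F^2=1-aT_n+U_n$. Hence*
$$\mathcal E_n(t)=r^2t^2+1-aT_n(t)+(1-2r)U_n(t). \tag{3}$$

*Proof.* Integrating the divergence of $wS^ke^{\mathcal H}$ gives
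$$\langle S^{k+2}\rangle+a\langle S^{k+1}\rangle=\langle S^kw^TAw\rangle+(1+2k/n)\langle S^k\rangle. \tag{4}$$
Gaussian integration by parts, as in [1, Lemma 1], gives
$$\mathbb E\langle w^TWw\rangle=\mathbb E\big[\langle S^2\rangle-\|M\|_F^2\big]. \tag{5}$$
Combine (5) with the case $k=0$ of (4). ∎

By (4), $\operatorname{Tr}M\le1+\|A\|$. All moments of $S$, and also $|F(A)|$, are bounded by polynomials in $\|A\|$. We may therefore compute expectations on overwhelming events. Moreover $\mathcal E_n(t)\le C(1+t^2)$, so by (1) the event $|t-\theta|>\theta/2$ contributes only $O(1/n)$ to the MSE.

Checking the three phases separately shows that
$$\mathcal E(t)=r^2t^2+1-a\big(\rho(t\vee a)-a\big)+(1-2r)\,t\,p(t)\rho'(t). \tag{6}$$
So it remains to compare $T_n$ with $\rho(t\vee a)-a$, and $U_n$ with $tp\rho'$.

### B. The posterior mean as a resolvent

Here $A$ is any symmetric matrix, with eigenvalues $\gamma_1\ge\dots\ge\gamma_n$ and eigenvectors $\psi_j$. By sign symmetry, $M=\sum_jm_j\psi_j\psi_j^T$.

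Let $G_A(x)=\frac1n\operatorname{Tr}(x-A)^{-1}$, and let $z>\gamma_1$ be the unique solution of $z-a=G_A(z)$. Put
$$B=\tfrac1n(z-A)^{-1},\qquad b_j=\frac1{n(z-\gamma_j)},\qquad V=\frac1n+\sum_jb_j^2 ,$$
so that $\operatorname{Tr}B=z-a$. Let $\Gamma$ consist of the two rays $\arg\zeta=\pm2\pi/3$, oriented upward. Define
$$\Phi(\zeta)=e^{\zeta^2/4n}\prod_j\frac{e^{b_j\zeta/2}}{\sqrt{1+b_j\zeta}},\qquad J(b)=\frac{\int_\Gamma\zeta(1+b\zeta)^{-1}\Phi\,d\zeta}{\int_\Gamma\Phi\,d\zeta}.$$

**Lemma 2.** *The following hold with absolute constants $c,C>0$.*

*(a) On $\Gamma$, $|\Phi(\zeta/\sqrt V)|\le e^{-\min(|\zeta|,|\zeta|^2)/8}$. Also $|\int_\Gamma\Phi(\zeta/\sqrt V)\,d\zeta|\ge c$.*

*(b) The posterior is $\mathcal N(0,B)$ reweighted by $N^{-1}e^{-n(S-\operatorname{Tr}B)^2/4}$, where $c(nV)^{-1/2}\le N\le1$.*

*(c) We have*
$$m_j=b_j-b_j^2J(b_j),\qquad \operatorname{Tr}M=z-a+J(0)/n,$$
*and $|J(b)|\le Cb_1/V$ for $0\le b\le b_1$.*

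*Proof.* Completing the square gives
$$\mathcal H=-\tfrac12w^TB^{-1}w-\tfrac n4(S-\operatorname{Tr}B)^2+\tfrac n4(z-a)^2. \tag{7}$$
Insert $e^{-nx^2/4}=(4\pi n)^{-1/2}\int e^{-y^2/4n-ixy/2}dy$ and integrate over $w$. This yields
$$N=\frac1{i\sqrt{4\pi n}}\int_{i\mathbb R}\Phi\,d\zeta,\qquad m_j=b_j\frac{\int_{i\mathbb R}(1+b_j\zeta)^{-1}\Phi\,d\zeta}{\int_{i\mathbb R}\Phi\,d\zeta}. \tag{8}$$
The Gaussian factor allows us to turn $i\mathbb R$ into $\Gamma$. This gives the formula for $m_j$. The formula for $\operatorname{Tr}M$ is the identity $\int\Phi'=0$.

Let $\tilde\Phi(\zeta)=\Phi(\zeta/\sqrt V)$, $c_j=b_j/\sqrt V$ and $\tau=1/(nV)$, so that $\tau+\sum c_j^2=1$. On $\Gamma$ the $j$th factor of $\tilde\Phi$ has modulus $e^{-k(c_j|\zeta|)/4}$, where $k(y)=y+\ln(1-y+y^2)$. Since
$$k'(y)=\frac{y+y^2}{1-y+y^2}\ge\min(y,1),$$
we have $k(c_j|\zeta|)\ge\frac12c_j^2\min(|\zeta|,|\zeta|^2)$. The Gaussian factor has modulus $e^{-\tau|\zeta|^2/8}$. This proves the first bound in (a).

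On $\Gamma$ we have $|1+b\zeta|\ge\sqrt3/2$ for $b\ge0$. Hence $|\ln\tilde\Phi-\zeta^2/4|\le Cc_1|\zeta|^3$, and
$$|\tilde\Phi-e^{\zeta^2/4}|\le Cc_1|\zeta|^3e^{-\min(|\zeta|,|\zeta|^2)/8}.$$
As $\int_\Gamma\zeta e^{\zeta^2/4}d\zeta=0$, the rescaled numerator of $J(b)$ is $O(c_1)$. As $\int_\Gamma e^{\zeta^2/4}d\zeta=2i\sqrt\pi$, the second bound in (a) holds when $c_1\le c_0$, for a small absolute $c_0$.

Suppose $c_1>c_0$. By Fourier inversion, $(2\pi i)^{-1}\int_\Gamma\tilde\Phi\,d\zeta$ is the density at $0$ of
$$\tfrac{c_1}2(g_1^2-1)+\Xi,\qquad \Xi=\sqrt{\tau/2}\,g_0+\sum_{j\ge2}\tfrac{c_j}2(g_j^2-1),$$
where the $g_j$ are independent standard Gaussians. The variable $\Xi$ is centered with variance at most $1/2$. The Cantelli and Chebyshev inequalities give
$$\mathbb P\big(-\sqrt3/c_0\le\Xi<c_1/2\big)\ge c_0^2/3-c_0^2/6 .$$
The density of $\frac{c_1}2(g_1^2-1)$ on $(-c_1/2,\sqrt3/c_0]$ is bounded below in terms of $c_0$ alone. This completes (a). The bounds on $N$ and $J$ follow by undoing the scaling. ∎

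In particular,
$$m_j\le Cb_j,\qquad |\operatorname{Tr}M-(z-a)|\le C\min(n^{-1/2},\,z-\gamma_1). \tag{9}$$
Part (a) justifies, by dominated convergence, every limit taken below in these contour integrals.

### C. Random matrix estimates

Let $\mu$ be the semicircle law and $G$ its Stieltjes transform. Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $W$, and $\mathcal G_x=(x-W)^{-1}$. The first two results hold for the noise of Theorem 3.

- **(R1)** [18] The Kolmogorov distance from the spectral measure of $W$ to $\mu$ is $O_\prec(1/n)$. By interlacing, the same holds for $A$. Also $|\ell_1-2|+|\ell_n+2|\prec\varepsilon^2$, and all entries of the unit eigenvectors of $W$ are $O_\prec(n^{-1/2})$.
- **(R2)** [19], [20] Fix $\delta>0$ and deterministic unit vectors $e,e'$. Simultaneously for bounded $x$ with $\operatorname{Re}x\ge2+n^\delta\varepsilon^2$,
$$|e^T\mathcal G_xe'-G(x)e^Te'|\prec n^{-1/2}|x-2|^{-1/4}.$$

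The next four are for Gaussian noise. Write $\xi_j^n=(\gamma_j-2)/\varepsilon^2$.

- **(R3)** [21] $\ell_1-2=O_*(\varepsilon^2)$.
- **(R4)** [22, Theorem 1.1, Remark 1.3] $G_W(E+i\eta)-G(E+i\eta)=O_*(1/(n\eta))$ for $0<\eta\le\eta_0$ and $|E|\le2+\eta$, where $\eta_0$ is a constant.
- **(R5)** [17, Theorem 1.5] If $(t_n-1)/\varepsilon\to\omega\in[-\infty,\infty)$, then $(\xi_j^n)_j$ converges to $(\xi_j(\omega))_j$ in finite-dimensional distributions.
- **(R6)** [23] For smooth compactly supported $h$,
$$\mathbb E\operatorname{Tr}h(W)-n\!\int h\,d\mu\to\frac{h(2)+h(-2)}4-\int_{-2}^2\frac{h(x)\,dx}{2\pi\sqrt{4-x^2}} .$$

Define
$$H_n(x)=\frac{G_A(2+\varepsilon^2x)-1}\varepsilon=\sum_j\frac1{x-\xi_j^n}-\frac1\varepsilon .$$
Let $\hat H_n$ and $\hat\xi_j$ be the same objects for $W$. We have $G(2+\varepsilon^2x)=1-\varepsilon\sqrt x+O(\varepsilon^2|x|)$. So (R4) and interlacing give, for $1\le y\le1/\varepsilon$ and $x\in\{iy,\,y+iy\}$,
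$$H_n(x),\ \hat H_n(x)=-\sqrt x+O_*(1/y+\varepsilon y). \tag{10}$$

**Lemma 3.** *Let the noise be Gaussian, and put $L_n(t)=\mathbb E\gamma_1$.*

*(a) Uniformly in $t\ge0$,*
$$|L_n(t)-\rho(t)|\le\frac C{n(\rho'(t)+\varepsilon)},\qquad \gamma_1-\rho(t)=O_*(n^{-1/2}).$$

*(b) If $t$ is independent of $W$ and $(t-1)_+=O_*(\varepsilon)$, then $\xi_1^n=O_*(1)$. In the setting of (R5), therefore, $(L_n(t_n)-2)/\varepsilon^2\to\Lambda(\omega)$.*

*Proof.* (a) Take $u=e_1$. By monotonicity it suffices to prove the upper bound for $t\ge1$. The Sudakov–Fernique inequality on the half-sphere $x_1\ge0$ gives
$$L_n(t)\le\mathbb E\max\big\{tm^2+2mh+2y\chi:\ m,y\ge0,\ m^2+y^2=1\big\},$$
where $h\sim\mathcal N(0,1/n)$ and $\chi=\chi_{n-1}/\sqrt n$.

Let $(m_0,y_0)=(\sqrt{\rho'(t)},1/t)$ and $d=|m-m_0|$. Then $tm^2+2y=\rho(t)-t(y-y_0)^2$, and
$$2|y-y_0|\ge|m^2-m_0^2|\ge d\max(d,m_0).$$
The maximum is therefore at most
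$$\rho(t)+2m_0h+2y_0(\chi-1)+2(\chi-1)^2+\max_{d\ge0}\big[2d|h|-\tfrac18d^2\max(d,m_0)^2\big].$$
The last term is at most $C\min(|h|^{4/3},h^2/m_0^2)$. Taking expectations, with $\mathbb E\chi\le1$, gives the upper bound.

For $t\le1+\varepsilon$ the lower bound follows from $\gamma_1\ge\ell_1$ and (R3). For larger $t$, use the tridiagonal form of $A$ [17, Eq. (1.5)]. Its diagonal has mean $(t,0,\dots,0)$. Its $k$th off-diagonal entry has mean $\mathbb E\chi_{n-k}/\sqrt n\ge1-(k+1)/n$. The test vector $x_k=\sqrt{\rho'(t)}\,t^{1-k}$ has norm at most one and gives
$$L_n(t)\ge t\rho'(t)+2\rho'(t)\sum_{k\ge1}t^{1-2k}\Big(1-\frac{k+1}n\Big)\ge\rho(t)-\frac4{n\rho'(t)} .$$
The second claim follows by Gaussian concentration.

(b) The lower tail is controlled by (R3). We show that $\mathbb P(\xi_1^n>y)\le C_qy^{-q}$ for every $q$. Part (a) gives $\xi_1^n=O_*(\varepsilon^{-1/2})$, which settles $y>1/\varepsilon$.

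Let $1\le y\le1/\varepsilon$. By (R3) we may work on the event $\hat\xi_1\le y/2$. For $d\ge y/2$ we have
$$\frac1d\le\frac{d+2y}{d^2+y^2},\qquad \frac1{d^2}\le\frac5{d^2+y^2}.$$
Apply these with $d=y-\hat\xi_j$ and use (10):
$$\hat H_n(y)\le(\operatorname{Re}-2\operatorname{Im})\hat H_n(y+iy)\le-\tfrac16\sqrt y+O_*(1),\qquad \sum_j(y-\hat\xi_j)^{-2}=O_*(1).$$
In the eigenbasis of $W$, write $u=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ an independent standard Gaussian vector. The event $\xi_1^n>y$ means $t\,u^T\mathcal G_{2+\varepsilon^2y}u>1$, that is,
$$\hat H_n(y)+\sum_j\frac{g_j^2-1}{y-\hat\xi_j}>\frac1\varepsilon\Big(\frac{\|\mathbf g\|^2}{nt}-1\Big).$$
The sum is $O_*(1)$, and the right side is at least $-O_*(1)$. So the event forces $\sqrt y\le O_*(1)$, and Markov's inequality concludes. ∎

### D. Computing the free energy

Let $\vartheta(x)=\frac12\big(x+\sqrt{(x^2-4)_+}\big)$ for $x\ge0$. Then $\vartheta(\rho(t))=t\vee1$, and $\vartheta=x-G=1/G$ for $x\ge2$. Put
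$$\phi(x)=\tfrac12(x-a)^2-\int\ln|x-y|\,d\mu(y),\qquad f(x)=\min_{y\ge x}\phi(y).$$
We have $\phi'=\vartheta-a$, $\vartheta'\ge1/2$ and $f'=(\vartheta-a)_+$. The minimizer of $\phi$ on $[\gamma_1,\infty)$ is $z_*=\gamma_1\vee\vartheta^{-1}(a)$.

**Lemma 4.** *For the noise of Theorem 3,*
$$F(A)=f(\gamma_1)+O_\prec(1/n),\qquad |z-z_*|\prec n^{-1/2},\qquad f'(\gamma_1)(z-\gamma_1)\prec1/n .$$

*Proof.* Work on the overwhelming event that $\|A\|\le C$ and $\gamma_1\ge1$. There $z\le(\gamma_1\vee a)+1$ and $b_1\le z-a\le C$. Hence $z\ge\gamma_1+n^{-2}$ and $V\le C$.

The point $z$ minimizes the convex function
$$\phi_A(x)=\tfrac12(x-a)^2-\tfrac1n\ln\det(x-A)$$
on $(\gamma_1,\infty)$. By (7) and Lemma 2(b), $F(A)=\phi_A(z)+O(n^{-1}\ln n)$.

The function $y\mapsto\ln(|x-y|\vee n^{-2})$ has total variation $O(\ln n)$ on bounded sets. So (R1) gives $|\phi_A-\phi|\prec1/n$, simultaneously for bounded $x\ge\gamma_1+n^{-2}$. Comparing $z$ with $z_*+n^{-2}$ gives $0\le\phi(z)-\phi(z_*)\prec1/n$, which proves the first claim. The others follow from
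$$\phi(z)-\phi(z_*)\ge f'(\gamma_1)(z-\gamma_1)+\tfrac14(z-z_*)^2 .\qquad ∎$$

Now let the noise be Gaussian and put $F_\infty=f\circ\rho$. Its derivative $F_\infty'=p\rho'$ is Lipschitz. The function $f'$ is locally $\frac12$-Hölder, and $\mathbb E|\gamma_1-\rho(t)|^{3/2}=O(n^{-3/4})$. Lemmas 3 and 4, with (9), therefore give
$$T_n(t)=\rho(t\vee a)-a+o(\varepsilon), \tag{11}$$
$$F_n(t)=F_\infty(t)+p(t)\big(L_n(t)-\rho(t)\big)+O(n^{-3/4}). \tag{12}$$

### E. Proof of Theorem 1

By (3), (6) and (11),
$$\mathcal E_n(t)-\mathcal E(t)=(1-2r)\,t\,(F_n'-F_\infty')(t)+o(\varepsilon).$$
Take any sequence of parameters along which $t_n$ and $a_n$ converge in $(0,\infty)$, with $a_n\to a$, and $(t_n-1)/\varepsilon\to\omega\in[-\infty,\infty]$. The functions
$$k_n(h)=\varepsilon^{-2}\big[F_n(t_n+\varepsilon h)-F_\infty(t_n)-\varepsilon hF_\infty'(t_n)\big]$$
are convex, and $k_n'(0)=(F_n'-F_\infty')(t_n)/\varepsilon$.

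If $\omega$ is finite, (12) and Lemma 3(b) give
$$k_n(h)\to(1-a)_+\big[\Lambda(\omega+h)-\omega_+^2-2\omega_+h\big].$$
The limit is differentiable, so by convexity $k_n'(0)\to(1-a)_+\Psi(\omega)$.

If $\omega=\pm\infty$, then $\varepsilon^{-2}(L_n-\rho)(t_n+\varepsilon h)$ has a limit that does not depend on $h$. This limit is $0$ for $\omega=+\infty$ by Lemma 3(a), and $\Lambda(-\infty)$ for $\omega=-\infty$ by Lemma 3(b). Since $F_\infty'$ is Lipschitz, (12) gives $\limsup|k_n(h)-k_n(0)|\le Ch^2$. Convexity then forces $k_n'(0)\to0$.

A diagonal sequence, with $a=1/2$, combines the two cases and shows that $\Psi(\omega)\to0$ as $\omega\to\pm\infty$. By compactness we conclude that, uniformly,
$$\mathcal E_n(t)=\mathcal E(t)+\varepsilon(1-2r)(1-a)_+\Psi\big((t-1)/\varepsilon\big)+o(\varepsilon).$$

Finally we average over $t$. By (1), $\mathbb E|t-\theta|=O(n^{-1/2})=o(\varepsilon)$. The function $\mathcal E$ is locally Lipschitz, and $\Psi$ is bounded and uniformly continuous. So $t$ may be replaced by $\theta$. ∎

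### F. Proof of Theorem 2

Now $t=\theta\chi_n^2/n$, so $\mathbb Et^2=\theta^2(1+2/n)$. Write $T$ and $U$ for the averages of $T_n(t)$ and $U_n(t)$. We use whichever of (2) and (3) is more convenient. Pathwise $o(\cdot)$ terms denote deterministic bounds on an overwhelming event. Case (v) is contained in Theorem 1.

**Case (iii).** Let $\theta<\theta_1<\theta_2<1$. For $t\le\theta_1$, convexity, (12) and Lemma 3(b) give
$$0\le F_n'(t)\le\frac{F_n(\theta_2)-F_n(\theta_1)}{\theta_2-\theta_1}=o(\varepsilon^2).$$
Thus, for every $a$,
$$U=o(\varepsilon^2)\quad\text{if }\theta<1. \tag{13}$$
If also $a<1$, then $f'(\gamma_1)\to1-a>0$. Lemma 4 and (9) give $\operatorname{Tr}M=\gamma_1-a+O_\prec(1/n)$. Hence $T=2-a+\varepsilon^2\Lambda(-\infty)+o(\varepsilon^2)$, and (3) concludes.

**Case (i).** Put
$$R(x)=t\,u^T\mathcal G_xu=\frac\theta n\sum_j\frac{g_j^2}{x-\ell_j}=\theta\big(G(x)+X(x)\big),$$
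where the $g_j$ are standard Gaussians independent of the $\ell_j$. On compact sets away from $[-2,2]$, we have $X\prec n^{-1/2}$ and $G_W-G\prec1/n$, and likewise for their derivatives. Also
$$\det(x-A)=(1-R)\det(x-W),\qquad t\,u^T(x-A)^{-1}u=\frac R{1-R}. \tag{14}$$
At $x=\rho(y)$ with $y>1$,
$$G=\frac1y,\qquad G'=-\frac1{y^2-1},\qquad G''=\frac{2y^3}{(y^2-1)^3}.$$

In case (i), $z\to\rho(a)$, which exceeds the limit $\rho(\theta)$ of $\gamma_1$. So $b_1=O(1/n)$, and Lemma 2(c) gives $m_j=b_j(1+O(1/n))$. Therefore
$$n\|M\|_F^2\to\frac1{a^2-1},\qquad nt\,u^TMu\to\frac\theta{a-\theta}.$$
Insert these in (2).

**Preparation for (ii) and (iv).** Let $\theta>1$ and $a\le\theta$. Write $\gamma=\gamma_1$ and $\nu=\theta^2/(\theta^2-1)$. Then $\gamma$ and $z$ tend to $\rho(\theta)$, while $\gamma_2\le\ell_1\to2$. For $j\ge2$ put $\bar b_j=1/(n(\gamma-\gamma_j))$, and let
$$P=\gamma-a-\sum_{j\ge2}\bar b_j .$$
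We have $n\sum_{j\ge2}\bar b_j^2\to\nu-1$. From $\sum_jb_j=z-a$ and $1/b_j=1/\bar b_j+1/b_1$ we get
$$b_1=P+\frac{\nu+o(1)}{nb_1}. \tag{15}$$

Expand (14) at the simple root $\gamma$ of $1-R$, taking the logarithmic derivative of the first identity. With $R'$ and $R''$ evaluated at $\gamma$,
$$\begin{gathered}P=\gamma-a-G_W(\gamma)-\frac{R''}{2nR'},\qquad t(u^T\psi_1)^2=-\frac1{R'},\\ t\sum_{j\ge2}\bar b_j(u^T\psi_j)^2=\frac1n\Big(\frac{R''}{2R'^2}-1\Big).\end{gathered} \tag{16}$$
Here $R'\to-\nu/\theta$ and $R''/R'^2\to2\nu$.

**Case (iv).** The equation $R(\gamma)=1$ reads $1/\vartheta(\gamma)=1/\theta-X(\gamma)$. So (16) gives $P=\theta^2X(\rho(\theta))+O_\prec(1/n)$. Apply the central limit theorem conditionally on the $\ell_j$. It shows that $\sqrt{n/\nu}\,P$ converges in law to $\sqrt2\,\theta g$, with bounded second moment on our event.

Put $\beta=\sqrt{n/\nu}\,b_1$. By (15), $\beta-(1+o(1))/\beta=\sqrt{n/\nu}\,P$. Moreover,
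$$\Phi\big(\sqrt{n/\nu}\,\zeta\big)=(1+o(1))\,e^{\zeta^2/4+\beta\zeta/2}(1+\beta\zeta)^{-1/2}.$$
The function on the right is $\Phi$ for $n=1$ and $b_1=\beta$. By (7), that one-dimensional posterior has second moment $Q(\beta-1/\beta)$. Hence (8) shows that $\sqrt{n/\nu}\,m_1$ converges in law to $Q(\sqrt2\,\theta g)$. It is bounded in $L^2$ by (9).

It follows that $\mathbb E\|M\|_F^2=O(1/n)$. By (16), $\sqrt n\,U\to(\theta/\sqrt\nu)\,\mathbb EQ(\sqrt2\,\theta g)$. Since $\theta/\sqrt\nu=\sqrt{\theta^2-1}$, (2) concludes.

**Case (ii).** By (15), $b_1\to p$. So $\Phi\to\Phi_\infty=e^{p\zeta/2}(1+p\zeta)^{-1/2}$. The identity
$$\big((1+p\zeta)\Phi_\infty\big)'=\big(p+p^2\zeta/2\big)\Phi_\infty$$
shows that $J(b)\to-2/p$, uniformly for $0\le b\le b_2$. Lemma 2(c) now gives
$$m_j=\bar b_j+\frac{1+o(1)}p\,\bar b_j^2\quad(j\ge2),\qquad \operatorname{Tr}M=\gamma-a-\frac{1+o(1)}{np}.$$
Subtracting gives $m_1=P-(\nu+o(1))/(np)$.

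For fixed $W$ and $\mathbf g$ we have $\theta\,\partial_\theta\gamma=-1/R'$. Substitution of (16) yields
$$t\,u^TMu=\theta\,\partial_\theta[\phi(\gamma)]-\frac\theta\nu(G_W-G)(\rho(\theta))+\frac{2\nu-1-\theta/p+o(1)}n. \tag{17}$$

It remains to take expectations. Put $y=1/\theta$, and write $\tilde h(y)=h(y+1/y)$ for any function $h$. The point $y_1=G(\gamma)$ solves $y_1+\tilde X(y_1)=y$. For $h$ analytic near $\rho(\theta)$, Lagrange inversion gives
$$h(\gamma)=\tilde h-\tilde h'\tilde X+\tfrac12\big(\tilde h'\tilde X^2\big)'+O_\prec(n^{-3/2}).$$
This holds uniformly on a complex neighborhood of $y$, so it may be differentiated.

By (R6) and $\operatorname{Var}g_j^2=2$,
$$n\,\mathbb E\tilde X=n\,\mathbb E(G_W-G)(\rho(\theta))\to\frac{y^3}{(1-y^2)^2},\qquad n\,\mathbb E\tilde X^2\to\frac{2y^2}{1-y^2}.$$
The same computations apply to the derivatives of these quantities. Consequently,
$$\mathbb Eh(\gamma)=\tilde h+\frac1n\Big[\Big(\frac{y^2\tilde h'}{1-y^2}\Big)'-\frac{y^3\tilde h'}{(1-y^2)^2}\Big]+o(1/n),$$
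and this expansion may be differentiated in $y$.

For $h(x)=x$ the bracket equals $\theta/(\theta^2-1)$. Hence $n(T-\rho(\theta)+a)\to c_T$.

For $h=\phi$ the bracket equals $\theta^2+(\theta-a)\theta/(\theta^2-1)$. Apply $\theta\partial_\theta$ to it and use (17):
$$n\big(U-\theta p\rho'(\theta)\big)\to\Big[2\theta^2+\nu-\frac{p\theta(\theta^2+1)}{(\theta^2-1)^2}\Big]-(\nu-1)+2\nu-1-\frac\theta p=c_U .$$
Now (3) and (6) conclude.

**Cases (vi) and (vii).** In (vi), (2) and (13) give $D_n=\mathbb E\|M\|_F^2+o(\varepsilon^2)$. In (vii), the law of $w$ is the true posterior of $\sqrt t\,u\sim\mathcal N(0,I/n)$. So $U=\mathbb E\|M\|_F^2$, and
$$D_n=(1-2r)\,\mathbb E\|M\|_F^2+O(1/n).$$
We must show that $\varepsilon^{-2}\mathbb E\|M\|_F^2\to\kappa(\omega)$, with $\omega=-\infty$ and $\omega=0$ respectively. Put
$$x_n=\frac{z-2}{\varepsilon^2},\qquad \beta_j^n=\frac{b_j}\varepsilon=\frac1{x_n-\xi_j^n}.$$
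Since $a=1$, the equation for $z$ is $H_n(x_n)=\varepsilon x_n$.

*Moments.* Let $d_j=\xi_1^n-\xi_j^n$. By (10),
$$\sum_j\big(1+(\xi_j^n)^2\big)^{-1}=|\operatorname{Im}H_n(i)|=O_*(1).$$
With Lemma 3(b) this gives $\sum_j(1+d_j)^{-2}=O_*(1)$. Cauchy–Schwarz then gives $H_n(\xi_1^n+1)=H_n(i)+O_*(1)=O_*(1)$.

If $\beta_1^n>1$, then $x_n<\xi_1^n+1$, and
$$\varepsilon(\xi_1^n+1)\ge H_n(x_n)\ge H_n(\xi_1^n+1)+\beta_1^n-1 .$$
So $\beta_1^n=O_*(1)$. As $\beta_j^n\le(1\vee\beta_1^n)/(1+d_j)$, (9) gives $\varepsilon^{-2}\|M\|_F^2=O_*(1)$. It therefore suffices to prove convergence in law.

*Convergence.* Consider the sequence $\big(1/(i-\xi_j^n)\big)_j$, padded with zeros. By (10), its terms with $|\xi_j^n|>y$ have squared $\ell^2$ norm at most
$$\frac{2|\operatorname{Im}H_n(iy)|}y=O_*(y^{-1/2}).$$
Since $\xi_j=\xi_j(\omega)\to-\infty$, (R5) implies that the sequence converges in law in $\ell^2$. Define
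$$H(x)=\lim_{y\to\infty}\Big[\sum_j\Big(\frac1{x-\xi_j}-\frac1{iy-\xi_j}\Big)-\sqrt{iy}\Big]. \tag{18}$$
At $x=i$ the bracket is a continuous function of the $\ell^2$ sequence. By (10), its finite-$n$ version equals $H_n(i)+O_*(1/y+\varepsilon y)$. Fatou's lemma shows that the bracket is Cauchy in $L^1$ as $y\to\infty$. The same estimate shows that $H_n(i)$ converges in law to $H(i)$, jointly with the sequence.

Since $H(x)-H(i)$ is an absolutely convergent sum, $H$ is defined off the points $\xi_j$. In a Skorokhod representation, $H_n\to H$ almost surely on $(\xi_1,\infty)$.

On this interval $H$ is real and strictly decreasing, and $H(\xi_1+)=+\infty$. By (10), $|\operatorname{Im}H(iy)|\to\infty$ in probability. Also $|\operatorname{Im}H(iy)|\le\sum_j|i-\xi_j|^{-1}$ for $y\ge1$. This sum therefore diverges almost surely, which gives $H(+\infty)=-\infty$.

So $H$ has a unique zero $x_*>\xi_1$, and $x_n\to x_*$. Then $(\beta_j^n)$ converges in $\ell^2$ to $\beta_j=1/(x_*-\xi_j)$. Consequently,
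$$\Phi(\zeta/\varepsilon)\to\Phi_\omega(\zeta)=\prod_je^{\beta_j\zeta/2}(1+\beta_j\zeta)^{-1/2}.$$
By (8) and (9), $(m_j/\varepsilon)_j$ converges in $\ell^2$. This proves the claim, with
$$\kappa(\omega)=\mathbb E\sum_j\Bigg(\beta_j\,\frac{\int_\Gamma(1+\beta_j\zeta)^{-1}\Phi_\omega\,d\zeta}{\int_\Gamma\Phi_\omega\,d\zeta}\Bigg)^2. \tag{19}$$
The ratio of integrals tends to $1$ as $j\to\infty$, so $\kappa(\omega)>0$. ∎

### G. Proof of Theorem 3

We may assume $|t-\theta|\le\theta/2$, and then $\max_i|u_i|\prec n^{-1/2}$. Fix a small $\delta>0$. By (R2) and Cauchy's estimate, for a deterministic unit vector $e$ and bounded real $x\ge2+2n^\delta\varepsilon^2$,
$$\|\mathcal G_xe\|^2=-G'(x)+O_\prec\big(n^{-1/2}(x-2)^{-5/4}\big)\asymp(x-2)^{-1/2}. \tag{20}$$

*Step 1: $T_n$ and $U_n$.* For $t\ge1+n^\delta\varepsilon$, evaluate (R2) at $x=\rho(t\pm\varepsilon)$. This locates the root $\gamma_1$ of $t\,u^T\mathcal G_xu=1$ and gives $|\vartheta(\gamma_1)-t|\le\varepsilon$. Then (20) gives
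$$\partial_t\gamma_1=t^{-2}\|\mathcal G_{\gamma_1}u\|^{-2}=\rho'(t)+O(\varepsilon).$$
For smaller $t$, use that $\gamma_1$ is increasing and convex in $t$ and that $\gamma_1\ge\ell_1$. As $\delta$ is arbitrary, we obtain, simultaneously for bounded $t$,
$$\gamma_1=\rho(t)+O_\prec(\varepsilon),\qquad \partial_tf(\gamma_1)=p(t)\rho'(t)+O_\prec(\varepsilon).$$
Apply Lemma 4 at $t$ and $t\pm\varepsilon$. The convexity of $F(A)$ and (9) give
$$u^TMu=p(t)\rho'(t)+O_\prec(\varepsilon),\qquad \operatorname{Tr}M=\rho(t\vee a)-a+O_\prec(\varepsilon). \tag{21}$$

*Step 2: $B_{ii}\prec1/n$.* The matrix $nB$ is the sum of $\mathcal G_z$ and a positive multiple of $\mathcal G_zuu^T\mathcal G_z$. Both are positive semidefinite, and their total trace is $n(z-a)=O(n)$. Eigenvector delocalization in (R1) gives $(\mathcal G_z)_{ii}\prec1$. It remains to show that
$$|(\mathcal G_zu)_i|\prec n^{-1/2}\|\mathcal G_zu\|.$$
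Let $z'=z\vee(2+2n^\delta\varepsilon^2)$. By (R2) and (20),
$$|(\mathcal G_{z'}u)_i|\prec n^{-1/2}\|\mathcal G_{z'}u\|\le n^{-1/2}\|\mathcal G_zu\|.$$
If $z'>z$, then $z'-z\le3n^\delta\varepsilon^2$ by (R1). The resolvent identity and (20) then give
$$|(\mathcal G_zu-\mathcal G_{z'}u)_i|\le(z'-z)\|\mathcal G_{z'}e_i\|\,\|\mathcal G_zu\|\le Cn^{3\delta/4-1/2}\|\mathcal G_zu\|.$$
Since $\delta$ is arbitrary, the claim follows.

*Step 3: approximate integration by parts.* By Lemma 2(b) and Step 2, on an overwhelming event the posterior satisfies
$$\big\langle\mathbf 1\{w_i^2+w_j^2>y\}\big\rangle\le C\sqrt n\,e^{-n^{1-\delta}y}\qquad(y>0). \tag{22}$$
Let $h(x)$ be the value of $M_{ij}$ when $Z_{ij}=Z_{ji}$ is replaced by $x$. Differentiation gives
$$(1+\delta_{ij})\,h'=\sqrt n\,\big(\langle w_i^2w_j^2\rangle-M_{ij}^2\big),\qquad |h''|\le Cn\,\langle|w_iw_j|^3\rangle .$$
For $|x-Z_{ij}|\le n^\delta$, the replacement reweights the posterior by a factor between $e^{\pm n^{1/2+\delta}(w_i^2+w_j^2)}$. So (22) implies $\sup_{|x|\le|Z_{ij}|}|h''(x)|\prec n^{-2}$. Taylor expansion at $x=0$ yields
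$$\mathbb E\,Z_{ij}h(Z_{ij})=(1+\delta_{ij})\,\mathbb E\,h'(Z_{ij})+O(n^{-2+\delta}).$$
Summing over $i,j$ proves (5), and hence (3), with error $O(n^{-1/2+\delta})$.

Insert (21), compare with (6), and average over $s$ using (1). ∎

## V. Conclusion

The formula of [1] approximates the mismatched MSE uniformly across the whole phase diagram. The error is largest, of order $n^{-1/3}$, when the true SNR is at the spectral threshold and the statistician overestimates the signal strength. For Gaussian data, Theorem 2 gives the first correction at every parameter value.

Some questions remain open. For non-Gaussian noise we prove the rate only up to a factor $n^\delta$, and we do not identify the constants. The assumed prior is Gaussian throughout. Finite-size corrections for the product priors of [7]–[9] would need a replacement for Lemma 2.
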